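# Closed-form identification and minimax estimation in additively separable models with an equilibrium first stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an additively separable demand equation whose price responds to the demand shock as well as to cost. Cost is an unknown nonseparable function of one instrument, and in general there is no control function. Under a generic rank condition we give the slopes of demand and supply in closed form and determine the minimax rates in the supremum norm. If the pricing rule is unknown, a demand curve with $m\ge6$ derivatives is estimable at the regression rate $(\log n/n)^{m/(2m+1)}$. If price lies on an unknown supply curve with slope of order $\kappa$, the optimal rate is the smaller of that rate and $\{(1-\log\kappa)/(n\kappa)\}^{1/2}$. If price satisfies a monopoly or Cournot first-order condition, even the derivative of demand is estimable at the rate $n^{-1/2}$. We also obtain uniform confidence bands that are valid in finite samples and shrink at these rates without knowledge of $\kappa$.

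## 1. Introduction

Consider the structural system
$$
Y=g(X)+\varepsilon,\qquad X=H(C,\varepsilon),\qquad C=h(Z,\eta).\tag{1.1}
$$
The quantity $Y$, the price $X$ and a continuous scalar instrument $Z$ are observed. The cost $C$ and the shocks $(\varepsilon,\eta)$ are not, and the functions $g$, $H$ and $h$ are unknown. The shocks are jointly independent of $Z$ but may depend on each other.

Sunada (2026) studies the triangular case, in which $H$ does not depend on $\varepsilon$. He derives a closed form for $g'$ and shows that $g$ can be estimated at the rate of an exogenous regression. His motivation is a price set in equilibrium. A firm that observes the demand shock, however, usually responds to it. The first stage then contains two unobservables, and $F_{X|Z}(X|Z)$ is generally no longer a control variable (Kasy, 2011; Blundell and Matzkin, 2014). We ask what this feedback does to the identification and estimation of $g$.

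We obtain three results. The first is a closed form for the slopes of demand and supply, which uses one instrument and no demand shifter. It requires a rank condition, which holds generically when $h$ is nonseparable.

The second is the minimax rate for each of three descriptions of the supply side. In the table, $\kappa\in[0,1]$ measures the response of price to the demand shock, and $s$ and $\lambda$ are unknown.

| Supply side | Target | Minimax rate in the supremum norm |
|---|---|---|
| Unknown rule $H$ | $g$ | $a_n=(\log n/n)^{m/(2m+1)}$ |
| Supply curve $X=s(Y)+C$ | $g$ | $a_n(\kappa)=\min\{a_n,\sqrt{(1-\log\kappa)/(n\kappa)}\}$ |
| First-order condition $X+\lambda Y/g'(X)=C$ | $g'$ | $n^{-1/2}$ |

By the first row, the regression rate of Stone (1982) needs neither a control function nor a model of conduct. The second row joins the triangular rate, at $\kappa=0$, to the parametric rate. The last two rows show that equilibrium data can reveal a nonparametric demand curve faster than an experiment that assigns prices at random over the same range.

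The third result is an honest uniform confidence band whose width has the optimal order in each row.

The control function methods of Newey et al. (1999) and Imbens and Newey (2009) need a triangular system. Methods that leave the first stage unrestricted apply to (1.1), but they solve an ill-posed problem. This is so under mean independence (Chen and Christensen, 2018) and under full independence (Dunker et al., 2014; Centorrino et al., 2019).

The closest work on simultaneity is by Matzkin (2008, 2015) and Berry and Haile (2018). Matzkin (2015) treats a two-equation model with one instrument that enters additively. We take from her the idea of reading structural slopes off a linear relation among derivatives of the log density. Her estimators have the rates of kernel estimators of those derivatives. With $h$ unknown the relation becomes quadratic, and our rates come from integrating it. Zoutman et al. (2018) recover two constant elasticities from a single tax, using the known way in which a tax enters. The parameter $\lambda$ is the conduct parameter of Bresnahan (1982).

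That a Jacobian can make an unknown function estimable at the rate $n^{-1/2}$ is familiar from transformation models (Horowitz, 1996; Chiappori et al., 2015). The second row reduces to such a model when $s$ is a known nonconstant linear function. We know of no earlier minimax result for (1.1) with feedback.

Section 2 treats identification, and Section 3 treats estimation and inference. The appendices contain the proofs.

## 2. Identification

We work on a box $Q=\mathcal X_0\times\mathcal Y_0\times\mathcal Z_0$ of compact intervals, with units chosen so that each has length one. Let $Q_0=\mathcal X_0\times\mathcal Y_0$. Variables used as subscripts denote partial derivatives.

When $H$ increases in cost, (1.1) can be solved as
$$
\varepsilon=e(X,Y),\qquad h(Z,\eta)=c(X,Y),
$$
with $e(x,y)=y-g(x)$. This section allows a general $e$, so demand may be nonseparable too. Put $r=(e,c)$ and $J=e_yc_x-e_xc_y$.

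**Assumption 2.1.** (i) $(\varepsilon,\eta)$ has a density $\psi$ and is independent of $Z$, whose density $\pi$ is positive on $\mathcal Z_0$. (ii) $h$ is smooth and $h_\eta>0$. (iii) $(X,Y)$ takes values in an open set containing $Q_0$ on which $r$ is one-to-one. Near $Q_0$, $r$ is $C^4$ and $J>0$. (iv) The density $q(e,c|z)$ of $(\varepsilon,C)$ given $Z=z$ is positive and smooth near $r(Q_0)\times\mathcal Z_0$.

Part (iii) includes uniqueness of equilibrium. On $Q$, the density of $(X,Y)$ given $Z$ is $f=J\,q(r|z)$. Write $L=\log f$ and $\Lambda=\log q$. Differentiation in the coordinates $(e,c)$ is given by
$$
\partial_e=J^{-1}(-c_y\partial_x+c_x\partial_y),\qquad \partial_c=J^{-1}(e_y\partial_x-e_x\partial_y).\tag{2.1}
$$
The first operator moves along the supply relation and the second along the demand curve.

Let $\tau(\cdot,z)$ be the inverse of $h(z,\cdot)$, and let $b(c,z)=-\tau_z/\tau_c$. Since $q=\psi(e,\tau)\tau_c$, we have $q_z+(bq)_c=0$, that is,
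$$
\Lambda_z=-b\Lambda_c-b_c.\tag{2.2}
$$
Because $b$ is free of $e$, this gives $\Lambda_{ez}=-b\Lambda_{ec}$ and $\Lambda_{eez}=-b\Lambda_{eec}$. Eliminating $b$ yields
$$
\mathcal E[\Lambda]:=\Lambda_{ez}\Lambda_{eec}-\Lambda_{eez}\Lambda_{ec}=0.\tag{2.3}
$$

For a function $F$ of two coordinates and $z$, define its *products* to be
$$
\partial^\alpha F_z\cdot\partial^{\alpha'}F,\qquad 1\le|\alpha|\le2,\quad|\alpha|+|\alpha'|\le4.
$$
The multi-indices refer to the two coordinates, and the second factor is read as $1$ when $\alpha'=0$. There are 38 products, and (2.3) is a linear relation among those of $\Lambda$.

**Assumption 2.2.** At each point of $r(Q_0)$, the products of $\Lambda$, as functions of $z\in\mathcal Z_0$, satisfy no linear relation other than multiples of (2.3).

Let $\Gamma(x,y)$ be the Gram matrix in $L^2(\mathcal Z_0)$ of the products of $L$. It is determined by the distribution of the data.

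**Proposition 2.3.** *Under Assumption 2.1, Assumption 2.2 holds if and only if $\Gamma$ has a one-dimensional kernel at each point of $Q_0$. In that case the level curves of $e$ and $c$ are identified on $Q_0$.*

*Let $A$ span the kernel, and let $A_{i|jkl}$ be its entry for the product $L_{iz}L_{jkl}$. Where $e_x$, $e_y$ and $c_x$ are nonzero,*
$$
-\frac{e_x}{e_y}=\frac{A_{y|yyy}}{A_{y|xyy}-2A_{x|yyy}},\qquad-\frac{c_y}{c_x}=\frac{A_{x|yyy}}{A_{y|yyy}}.\tag{2.4}
$$
*In model (1.1) the first ratio is $g'(x)$.*

*Proof.* See Appendix A.

The next result shows that the rank condition is generic, whatever the demand curve and the pricing rule.

**Proposition 2.4.** *Let $\psi$ be positive and smooth on $\mathbb R^2$. Let $h$ satisfy Assumption 2.1(ii), with each $h(z,\cdot)$ onto $\mathbb R$. Suppose that for every $c$ there is an interior point $z$ of $\mathcal Z_0$ at which*
$$
b\ne0\quad\text{and}\quad\partial_z(b_c/b)\ne0.\tag{2.5}
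$$
*Then, for Lebesgue-almost every polynomial $p$ on $\mathbb R^2$ of degree at most 443, the shock density*
$$
\psi_p(t)\propto\psi(t)\exp\{p(t)\exp(-|t|^2)\}
$$
*satisfies the condition of Assumption 2.2 at every $(e,c)\in\mathbb R^2$.*

*Proof.* See Appendix B.

Condition (2.5) expresses nonseparability. If $\partial_z(b_c/b)$ vanishes identically, a monotone transformation of $C$ is locally additive in functions of $Z$ and $\eta$. The function $h(z,\eta)=z+\exp(z)\eta$ has $b=1+c-z$ and satisfies (2.5).

*Remark 2.5.* In the triangular case, equation (2.1) of Sunada (2026) implies $L_{xy}+g'L_{yy}=(V_x/V_z)L_{yz}$ with $V=F_{X|Z}$. He estimates $V_x/V_z$ from the first stage. Equation (2.3) removes that ratio by one more differentiation, which is why it remains usable when the control variable is lost. ∎

## 3. Estimation and uniform inference

### 3.1. Estimation

From now on $e=y-g(x)$. We observe $n\ge3$ independent draws from the distribution $P_\theta$ generated by a structure $\theta=(r,h,\psi,\pi)$. Fix an integer $m\ge6$, a constant $M\ge1$ and a point $(x_0,y_0)\in Q_0$. Let $\varphi(z)$ be the product of the distances from $z$ to the two ends of $\mathcal Z_0$.

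**Assumption 3.1.** Assumption 2.1 holds, $g(x_0)=0$, and:

(i) $\|r\|_{C^m(Q_0)}\le M$, and $J\ge1/M$ and $|g'|\ge1/M$ on $Q_0$.

(ii) The derivatives of $\Lambda$ of orders $0$ to $9$ are bounded by $M$ on $r(Q_0)\times\mathcal Z_0$, and $\|\log\pi\|_{C^1(\mathcal Z_0)}\le M$.

(iii) Let $\mathbf m$ list the 37 products of $\Lambda$ other than $\Lambda_{eez}\Lambda_{ec}$. The eigenvalues of $G=\int_{\mathcal Z_0}\mathbf m\mathbf m^\top\varphi\,dz$ are at least $1/M$ on $r(Q_0)$.

Part (iii) is the quantitative form of Assumption 2.2. No tail, moment or large-support condition is imposed. We consider three classes:

- $\Theta_U$ consists of all structures satisfying Assumption 3.1.
- $\Theta_S$ is the subclass with $c=x-s(y)$ and $s(y_0)=0$.
- $\Theta_F$ is the subclass with $c=x+\lambda y/g'(x)$ and $\lambda\in[1/M,1]$. Here we take $\mathcal Y_0\subset(0,\infty)$.

In $\Theta_F$, $C$ is marginal cost, and $\lambda=1/N$ corresponds to $N$ symmetric Cournot firms.

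The response of price to the demand shock is $\partial_ex=-c_y/J$. We say that a structure has *feedback of strength* $\kappa\in[0,1]$ if
$$
|c_y|\ge\kappa/M\ \text{ on }Q_0,\qquad\|c_y\|_{C^5(Q_0)}\le M\kappa.\tag{3.1}
$$
Let $\Theta_U(\kappa)$ and $\Theta_S(\kappa)$ be the corresponding subclasses. Strength zero is the triangular case. Every member of $\Theta_F$ satisfies (3.1) with $\kappa=1$ and $M^2$ in place of $M$.

The estimator minimizes a distance to the empirical distribution $P_n$ (Wolfowitz, 1957), with multiscale weights in the spirit of Dümbgen and Spokoiny (2001). For $0\le\ell\le1$ put
$$
\omega(\ell)=\{\bar\ell(1-\log\bar\ell)\}^{1/2},\qquad\bar\ell=\max\{\ell,n^{-1/2}\}.
$$
Then $\omega$ is nondecreasing, $\omega(1)=1$, and $\omega(\ell)/\ell$ is decreasing. For a signed measure $\nu$ define
$$
\|\nu\|_\omega=\sup_{R}\frac{|\nu(R)|}{\omega(\ell_R)},
$$
where $R$ ranges over products of intervals contained in $Q$ and $\ell_R$ is the width of $R$ in the $x$ direction.

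For $j\in\{U,S,F\}$, let $\hat\theta_j$ minimize $\|P_\theta-P_n\|_\omega$ over $\Theta_j$ to within $n^{-1/2}$. A measurable choice exists, because the search can be confined to a countable subset whose densities are dense in $L^1(Q)$ among those of the class. The estimator involves neither a bandwidth nor $\kappa$.

Below, $\|\cdot\|$ is the supremum norm on $\mathcal X_0$ or $\mathcal Y_0$. The constants in $\lesssim$ and $\gtrsim$ depend only on $m$, $M$ and $Q$. The main step is a bound on the modulus of continuity, in the sense of Donoho and Liu (1991). It is global: the two structures need not be close.

**Proposition 3.2.** *Let $d=\|P_{\tilde\theta}-P_\theta\|_\omega$.*

*(i) If $\theta\in\Theta_U(\kappa)$ and $\tilde\theta\in\Theta_U$, then $\|\tilde g-g\|\lesssim d\,\omega(w)/w+w^m$ for all $w\in(0,1/2]$.*

*(ii) If $\theta\in\Theta_S(\kappa)$ and $\tilde\theta\in\Theta_S$, then $\kappa\|\tilde g-g\|\lesssim d\,\omega(\kappa)$ and $\|\tilde s-s\|\lesssim d$.*

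*(iii) If $\theta,\tilde\theta\in\Theta_F$, then $\|\tilde g'-g'\|+|\tilde\lambda-\lambda|\lesssim d$.*

*Proof.* See Appendix C.

Recall $a_n$ and $a_n(\kappa)$ from the introduction, with $a_n(0)=a_n$.

**Theorem 3.3.** *For all $n\ge3$ and $\kappa\in[0,1]$,*
$$
\sup_{\Theta_U(\kappa)}\mathbb E\|\hat g_U-g\|\lesssim a_n,\qquad
\sup_{\Theta_S(\kappa)}\mathbb E\|\hat g_S-g\|\lesssim a_n(\kappa),\qquad
\sup_{\Theta_F}\mathbb E\|\hat g_F'-g'\|\lesssim n^{-1/2}.
$$
*In addition, $\mathbb E\|\hat s-s\|\lesssim n^{-1/2}$ on $\Theta_S(\kappa)$ and $\mathbb E|\hat\lambda-\lambda|\lesssim n^{-1/2}$ on $\Theta_F$.*

*Proof.* See Appendix D.

The rates differ because of the Jacobian. Integrating (2.3) recovers $\log J$ about as accurately as the density itself. In $\Theta_S$ we have $J=1-g's'$, so $g'$ behaves like a density and $g$ like a distribution function, with a signal proportional to $\kappa$. In $\Theta_F$ the Jacobian contains $g''$, and one more derivative is gained. In $\Theta_U$, replacing $Y$ by $Y+\delta(X)$ changes $g$, preserves the form of the model and has unit Jacobian, so nothing is gained.

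None of the three rates can be improved.

**Theorem 3.4.** *There is $M_0$, depending on $m$ and $Q$, such that for $M\ge M_0$, $n\ge3$ and $\kappa\in[0,1]$,*
$$
\inf_{T}\sup_{\Theta_U(\kappa)}\mathbb E\|T-g\|\gtrsim a_n,\qquad
\inf_{T}\sup_{\Theta_S(\kappa)}\mathbb E\|T-g\|\gtrsim a_n(\kappa),\qquad
\inf_{T}\sup_{\Theta_F}\mathbb E\|T-g'\|\gtrsim n^{-1/2}.
$$
*The infima are over all estimators, including those that know $\kappa$, $h$, $\psi$ and $\pi$.*

*Proof.* See Appendix E.

Feedback through a supply curve therefore improves the rate exactly when $\kappa$ is of larger order than $(\log n/n)^{1/(2m+1)}$, the optimal regression bandwidth. This is consistent with the lower bound of Sunada (2026, Proposition 3.6). That bound embeds an exogenous regression in the model, and the classes with $\kappa>0$ contain no such regression.

### 3.2. Uniform inference

Lemma D.1 provides $t_\alpha\ge1$, depending only on $\alpha$, $m$, $M$ and $Q$, such that $\sqrt n\|P_n-P_\theta\|_\omega\le t_\alpha$ with probability at least $1-\alpha$ for every $\theta\in\Theta_U$. Let $\mathcal C_j(x)$ be the smallest closed interval containing
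$$
\{\tilde g(x):\tilde\theta\in\Theta_j,\ \sqrt n\|P_{\tilde\theta}-P_n\|_\omega\le t_\alpha\}.
$$
Define a band for $g'$ in $\Theta_F$ in the same way.

**Theorem 3.5.** *For every $n\ge3$ and $\theta\in\Theta_j$, with probability at least $1-\alpha$, $g(x)\in\mathcal C_j(x)$ for all $x\in\mathcal X_0$. On the same event the maximal width is $\lesssim t_\alpha a_n$ if $j=U$ and $\theta\in\Theta_U(\kappa)$, and $\lesssim t_\alpha a_n(\kappa)$ if $j=S$ and $\theta\in\Theta_S(\kappa)$. If $j=F$, the bands for $g$ and $g'$ both cover on that event and have width $\lesssim t_\alpha n^{-1/2}$.*

*Proof.* See Appendix D.

The band $\mathcal C_S$ is thus valid when the system is triangular, and it narrows to the parametric order when feedback is strong. No pretest is involved.

*Remark 3.6.* The rank condition is sufficient, and we do not claim that it is necessary. It excludes exactly normal shocks and additive $h$, and the constants deteriorate near those cases. At $\kappa=0$ our assumptions are therefore not implied by those of Sunada (2026). The estimator and the band take $m$ and $M$ as given and require a nonconvex optimization. We do not study their computation or numerical performance. ∎

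## Appendix A. Proof of Proposition 2.3

We have $L=\Lambda(r,z)+\log J$, and neither $r$ nor $J$ depends on $z$. By the chain rule, each product of $L$ is a linear combination of products of $\Lambda$ with coefficients free of $z$, and conversely. The two families span the same space of functions of $z$. Its dimension is 37 exactly when Assumption 2.2 holds, which proves the first claim.

Use (2.1) to write (2.3) in the coordinates $(x,y)$. The result is a linear relation among the products of $L$, so its coefficient vector lies in the kernel of $\Gamma$. Its entries for the products $L_{iz}L_{jkl}$ form the tensor product of the linear form $\partial_e$ and the cubic form $\partial_e^2\partial_c$. This tensor is nonzero and, up to scale, determines the directions of $\partial_e$ and $\partial_c$. The same holds for any other structure that generates $f$. The two direction fields, and hence the level curves, are identified.

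With $\gamma=-e_x/e_y$ and $\sigma=-c_y/c_x$, these terms are a nonzero multiple of
$$
(\sigma L_{xz}+L_{yz})\{\sigma^2L_{xxx}+(2\sigma+\sigma^2\gamma)L_{xxy}+(1+2\sigma\gamma)L_{xyy}+\gamma L_{yyy}\}.
$$
Hence $(A_{y|yyy},A_{x|yyy},A_{y|xyy})$ is proportional to $(\gamma,\sigma\gamma,1+2\sigma\gamma)$, which gives (2.4). ∎

## Appendix B. Proof of Proposition 2.4

*Step 1.* Fix $(e_0,c_0)$ and an interval of $z$ on which (2.5) holds at $c_0$. Put $\zeta_k=\partial_c^kb/b$. Then $\zeta_1$ is not constant on any subinterval.

Call the nine derivatives of $\Lambda$ in $(e,c)$ of orders one to three its *jet*, and treat them as free variables. Write $W=\Lambda_{ec}$ and $T_k=\partial_e^{3-k}\partial_c^k\Lambda$, and set
$$
E_1=\Lambda_{cc}+\zeta_1\Lambda_c+\zeta_2,\qquad E_2=2\zeta_1\Lambda_{cc}+\zeta_2\Lambda_c+\zeta_3.
$$
Differentiating (2.2) gives
$$
(\Lambda_{ez},\Lambda_{cz},\Lambda_{eez},\Lambda_{ecz},\Lambda_{ccz})=-b\,(W,\ E_1,\ T_1,\ T_2+\zeta_1W,\ T_3+E_2).
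$$
Each product is thus a function of $z$ and the jet. A linear relation among these functions, valid for all jets and all $z$ in a subinterval, has the form
$$
W\Big(\sum_{k=0}^3u_kT_k+l_4\Big)+E_1\Big(\sum_{k=0}^3v_kT_k+l_5\Big)+T_1l_1+(T_2+\zeta_1W)l_2+(T_3+E_2)l_3=0.
$$
Here $u_k,v_k$ are constants, and the $l_i$ are affine functions, with constant coefficients, of the five derivatives of orders one and two.

The coefficient of $T_k$ gives $u_kW+v_kE_1+l_k=0$, where $l_0=0$. The coefficient of $\Lambda_c$ in this equation shows that $v_k\zeta_1$ is constant. Hence $v_k=0$, $l_k=-u_kW$ and $u_0=0$. What remains is
$$
W(l_4-u_2\zeta_1W-u_3E_2)+E_1l_5=0.
$$
Setting $W=0$ shows that $l_5=u_4W$ for a constant $u_4$, so
$$
l_4-u_2\zeta_1W-u_3E_2+u_4E_1=0.
$$
Since $\zeta_1$ is not constant, the coefficients of $W$, $\Lambda_{cc}$ and $\Lambda_c$ give in turn $u_2=0$, $u_3=0$ and $u_4=0$. Then $l_4=0$. Only $u_1$ is free, and it corresponds to (2.3). The 37 products other than $\Lambda_{eez}\Lambda_{ec}$ are therefore linearly independent functions of $z$ and the jet.

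*Step 2.* We use a dimension count of the kind in Sontag (2002). Choose three disjoint subintervals. By Step 1 and continuity, the $i$th contains 37 distinct points such that the determinant $\Delta_i$ of the 37 products at those points is a nonzero polynomial in the 37 jets. Its coefficients are smooth in $c$, so it remains a nonzero polynomial for $(e,c)$ in a neighborhood $\mathcal N$ of $(e_0,c_0)$.

Since $b\ne0$, the 111 points $(e,\tau(c,z))$ are distinct when $\mathcal N$ is small. Polynomials of degree at most $4\cdot111-1=443$ interpolate arbitrary derivatives up to order three at 111 distinct points. Because $\tau_c>0$, the map from $p$ to the 111 jets of $\Lambda$ under $\psi_p$ is then an affine surjection for each $(e,c)\in\mathcal N$.

At a zero of a nonzero polynomial, some partial derivative of it, possibly of order zero, vanishes and has a nonzero gradient. The three $\Delta_i$ involve disjoint sets of jets. Their common zeros $(e,c,p)$ therefore lie in a finite union of smooth submanifolds of codimension three. Since $\mathcal N$ has dimension two, the projection of this union to the space of $p$ is a null set.

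For every other $p$, at each point of $\mathcal N$ some $\Delta_i$ is nonzero, so the rank condition holds there. Countably many such neighborhoods cover $\mathbb R^2$. ∎

## Appendix C. Proof of Proposition 3.2

Throughout, $\theta$ has feedback of strength $\kappa$, and $\partial_e,\partial_c$ are the operators (2.1) of $\theta$. Objects with a tilde belong to $\tilde\theta$. Put $\nu=P_{\tilde\theta}-P_\theta$ and $\delta_g=\tilde g-g$, and define other differences $\delta_s,\delta_\lambda,\dots$ likewise.

Call a function on $Q$ *regular* if its derivatives $\partial_x^i\partial_y^j\partial_z^k$, $i,j,k\in\{0,1\}$, are continuous and $\lesssim1$ in absolute value.

**Lemma C.1.** *Let $R$ be regular. Let $F(x)$ be supported in a subinterval of $\mathcal X_0$ of length $\ell$ and have total variation $\mathrm{TV}(F)$ on $\mathbb R$. Then*
$$
\Big|\int_QFR\,d\nu\Big|\lesssim d\,\omega(\ell)\,\mathrm{TV}(F).
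$$
*For $F(y)$ supported in $\mathcal Y_0$, the bound is $d\,\mathrm{TV}(F)$.*

*Proof.* Apply the fundamental theorem of calculus in each variable. It writes $R$ as a signed mixture of indicators of rectangles, with total weight $\lesssim1$. Almost everywhere, $F$ is a signed mixture of indicators of subintervals of its supporting interval, with total weight at most $\mathrm{TV}(F)$. A product of two such indicators is the indicator of a rectangle of width at most $\ell$, or at most one in the second case. Since $\nu$ has a density on $Q$, the bound follows. ∎

Define
$$
u=\partial_e\tilde r,\qquad v=\partial_c\tilde r,\qquad D=\log(\tilde J/J),\qquad\mathcal LF=\partial_e\big(|u|^{-1}\partial_e\partial_cF\big).
$$
The matrix with columns $u,v$ has bounded entries and determinant $\tilde J/J$. Hence $|u|$ and $|v|$ are bounded above and away from zero.

A *test function* is a $C^2$ function $k(x)$ on $\mathbb R$, supported in $\mathcal X_0$, with $k''$ Lipschitz. A *weight* is a function $\beta(x,y)$ with $\|\beta\|_{C^5}\lesssim1$ that vanishes when $y$ is near an end of $\mathcal Y_0$. The product $k\beta$ can be integrated by parts three times on $Q_0$ without boundary terms.

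By (3.1), $\partial_ex$ is $\kappa$ times a function bounded in $C^5$. Also $\partial_cx=1/J$. For $i\le2$ and $j\le1$ it follows that
$$
\partial_e^i\partial_c^jk\ \text{ is a combination of }k,\ k',\ \kappa k'',\ \kappa^2k'''\text{ with coefficients bounded in }C^3.\tag{C.1}
$$

The next lemma is an exact identity, with no linearization error.

**Lemma C.2.** *Let $U$ be one of $\partial_c\tilde e$, $\partial_e\tilde c$, $\mathcal L\tilde e$ and $\mathcal LD$, and let $\beta$ be a weight. There are regular functions $R_0,\dots,R_3$ such that, for every test function $k$,*
$$
\int_{Q_0}k\beta U\,dx\,dy=\int_Q\big(R_0k+R_1k'+\kappa R_2k''+\kappa^2R_3k'''\big)\,d\nu.
$$
*The same holds with the roles of $x$ and $y$ exchanged and $\kappa$ replaced by one.*

*Proof.* Let $\Lambda^\circ=\log(\tilde f/J)=\tilde\Lambda(\tilde r,z)+D$. We compute $\mathcal E[\Lambda^\circ]$ in two ways.

*Step 1.* The chain rule expands $\mathcal E[\Lambda^\circ]$ in the products of $\tilde\Lambda$, with coefficients free of $z$. Let subscripts $1,2$ refer to the first two arguments of $\tilde\Lambda$. We have
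$$
\Lambda^\circ_{ez}=\sum_iu_i\tilde\Lambda_{iz},\qquad
\Lambda^\circ_{eez}=\sum_{i,j}u_iu_j\tilde\Lambda_{ijz}+\sum_i(\partial_eu_i)\tilde\Lambda_{iz}.
$$
Three groups of coefficients follow.

- The coefficient of $\tilde\Lambda_{iz}\cdot1$ is $u_iD_{eec}-(\partial_eu_i)D_{ec}$.
- The coefficient of $\tilde\Lambda_{iz}\tilde\Lambda_1$ is $u_i\tilde e_{eec}-(\partial_eu_i)\tilde e_{ec}$.
- The coefficients of $\tilde\Lambda_{iz}$ times the four third derivatives form the vector $u_i\mathbf a$, where $\mathbf a$ lists the coefficients of the cubic $(u_1t_1+u_2t_2)^2(v_1t_1+v_2t_2)$.

Call a coefficient *available* unless it belongs to one of the two equal products $\tilde\Lambda_{1z}\tilde\Lambda_{112}$ and $\tilde\Lambda_{11z}\tilde\Lambda_{12}$. The entries of $\varphi\,\tilde G^{-1}\tilde{\mathbf m}$ are dual to those of $\tilde{\mathbf m}$ in $L^2(\mathcal Z_0)$. Integrating $\mathcal E[\Lambda^\circ]$ against the appropriate entry therefore returns any available coefficient.

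Each $U$ is a combination of available coefficients. Multiplying either of the first two groups by $u_i/|u|^3$ and summing over $i$ gives $\mathcal LD$ or $\mathcal L\tilde e$. The norm $|\mathbf a|$ is bounded away from zero because $|u|$ and $|v|$ are, and
$$
\partial_e\tilde c=u_2=\frac{\mathbf a\cdot(u_2\mathbf a)}{|\mathbf a|^2},\qquad
\partial_c\tilde e=v_1=\frac{u_1\,(u_1^3v_1)+(2u_1^2u_2+u_2^3)v_1\,u_2}{|u|^4}.
$$
The entries of $u_2\mathbf a$ are available. So is $u_1^3v_1$, the coefficient of $\tilde\Lambda_{1z}\tilde\Lambda_{111}$. In the second formula, the final factor $u_2$ is expanded by the first. All multipliers are smooth functions of $(u,v)$ on a compact set. Thus
$$
U=\int_{\mathcal Z_0}\Phi\,\mathcal E[\Lambda^\circ]\,dz.\tag{C.2}
$$
The function $\Phi$ vanishes at the ends of $\mathcal Z_0$. It involves derivatives of $r,\tilde r$ of order at most one and derivatives of $\tilde\Lambda$ of order at most three. Its denominators are bounded away from zero by Assumption 3.1.

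*Step 2.* Let $p=\pi f$ and $\tilde p=\tilde\pi\tilde f$ be the joint densities, and let $S=\log\tilde p-\log p$. Then $S$ differs from $\Lambda^\circ-\Lambda$ by a function of $z$ alone. Since $\mathcal E[\Lambda]=0$,
$$
\mathcal E[\Lambda^\circ]=\Lambda^\circ_{ez}S_{eec}+\Lambda_{eec}S_{ez}-\Lambda^\circ_{eez}S_{ec}-\Lambda_{ec}S_{eez}.
$$
Insert this in (C.2), multiply by $k\beta$ and integrate. Move all derivatives off $S$ by integration by parts, and then substitute
$$
S=(\tilde p-p)\int_0^1\{p+t(\tilde p-p)\}^{-1}dt.
$$
The result is $\sum_{i\le2,\,j\le1}\int_Q(\partial_e^i\partial_c^jk)R_{ij}\,d\nu$.

It remains to count derivatives. The factors $\Phi$ and $\Lambda^\circ_{ez}$ contain first derivatives of $r,\tilde r$ and are differentiated at most three times. The factor $\Lambda^\circ_{eez}$ contains second derivatives and is differentiated at most twice. So $R_{ij}$ involves at most four derivatives of $r,\tilde r$, six of $\Lambda,\tilde\Lambda$, three of $\beta$ and none of $\pi,\tilde\pi$. Regularity requires two, three, two and one further derivatives respectively. These are bounded by Assumption 3.1 and the definition of a weight. Now (C.1) gives the claim. For a test function of $y$, (C.1) holds with $\kappa$ replaced by one. ∎

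Fix $K\in C_c^\infty(0,1)$ with integral one and vanishing moments of orders $1,\dots,m-1$. For $\ell\le1/2$ and $\xi$ in the left half of $\mathcal X_0$, put
$$
K_{\ell,\xi}(x)=\ell^{-1}K\{(x-\xi)/\ell\},\qquad\mathsf K_\ell\delta(\xi)=\int K_{\ell,\xi}\,\delta.
$$
For $\xi$ in the right half, reflect the kernel about $\xi$. We write the arguments for the left half, and use the same notation on $\mathcal Y_0$. Taylor's theorem gives $\|\mathsf K_\ell\delta_g-\delta_g\|\lesssim\ell^m$. Fix also a smooth $\chi(y)$ with integral one and support in the interior of $\mathcal Y_0$.

The next two lemmas control coarse and fine scales respectively.

**Lemma C.3.** *For $0<\ell\le1/2$,*
$$
\|\mathsf K_\ell\delta_g-\mathsf K_\ell\delta_g(x_0)\|\lesssim(1+\kappa/\ell)^2\,d\,\omega(\ell)/\ell.
$$

*Proof.* Since $\tilde e=e-\delta_g$, we have $\partial_c\tilde e=-\delta_g'/J$. Apply Lemma C.2 to this $U$, with $\beta=J\chi$ and $k'=K_{\ell,\xi}-K_{\ell,x_0}$. The left side equals $\mathsf K_\ell\delta_g(\xi)-\mathsf K_\ell\delta_g(x_0)$.

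On the right, $\mathrm{TV}(k)\lesssim1$. For $j=1,2,3$, the derivative $k^{(j)}$ is a sum of two functions, each supported in an interval of length $\ell$ and of variation $\lesssim\ell^{-j}$. Lemma C.1 gives the bound. ∎

**Lemma C.4.** *Let $\kappa>0$, $0<\rho\le1/2$ and $\ell=\rho\kappa$. The constants below do not depend on $\rho$.*

*(i) For $0<w\le\ell$,*
$$
\|\mathsf K_w\delta_g-\mathsf K_\ell\delta_g\|\lesssim d\,\omega(w)/w+\rho\|\delta_g\|.
$$

*(ii) Suppose that $D=\kappa F_1\delta_1'(x)+F_2\delta_2'(y)$, where $\delta_1,\delta_2$ and $F_2$ are $C^1$, and $F_1$ and $1/F_1$ have $C^5(Q_0)$ norms $\lesssim1$. Then*
$$
\|\delta_1-\mathsf K_\ell\delta_1\|\lesssim d\,\omega(\kappa)/\kappa+\rho\big(\|\delta_1\|+\|F_2\|_{C^1}\|\delta_2\|\big).
$$

*(iii) If $c_x\equiv1$, part (ii) also holds with $x$ and $y$ exchanged and $\kappa$ replaced by one. This is so for every feedback strength, including zero.*

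*Proof.* Integration by parts and (C.1) give
$$
\int_{Q_0}k\beta\,\mathcal LF=\int_{Q_0}F\,\big(B_0k+B_1k'+\kappa B_2k''+\kappa^2B_3k'''\big).\tag{C.3}
$$
The $B_j$ are bounded in $C^1$ and vanish near the ends of $\mathcal Y_0$, and
$$
B_3=-\beta\,|u|^{-1}(\partial_ex/\kappa)^2\,\partial_cx.
$$
By (3.1), the factor multiplying $\beta$ and its reciprocal are bounded in $C^5$. We can therefore choose the weight so that $B_3=\chi$ in part (i) and $B_3=\chi/F_1$ in part (ii).

*Part (i).* Take $k'''=\kappa^{-2}(K_{w,\xi}-K_{\ell,\xi})$. The moments of this function of orders zero to two vanish, so $k$ can be taken to have support in $[\xi,\xi+\ell]$. For $j\le2$, the supremum and variation of $k^{(j)}$ are $\lesssim\kappa^{-2}\ell^{2-j}$. Those of $k$, $k'$ and $\kappa k''$ are thus $\lesssim1/\kappa$.

With $F=\delta_g$, the right side of (C.3) is
$$
\mathsf K_w\delta_g(\xi)-\mathsf K_\ell\delta_g(\xi)+O(\rho\|\delta_g\|).
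$$
Since $\mathcal L\delta_g=-\mathcal L\tilde e$, Lemmas C.1 and C.2 bound the left side by a multiple of
$$
d\{\omega(w)/w+\omega(\ell)/\ell+\omega(\ell)/\kappa\}\lesssim d\,\omega(w)/w.
$$

*Part (ii).* Let $k_*$ be the $C^2$ function supported in $[0,1]$ with $k_*'''(t)=\int_t^1K$ on $(0,1)$. It exists because the moments of $K$ of orders one to three vanish. Take
$$
k(x)=\kappa^{-3}\ell^3k_*\{(x-\xi)/\ell\}.
$$
The supremum and variation of $\kappa^2k'''$ are $\lesssim1/\kappa$. Those of the continuous functions $k$, $k'$ and $\kappa k''$ are $\lesssim\rho/\kappa$. With $F=D$, Lemmas C.1 and C.2 bound the left side of (C.3) by a multiple of $d\,\omega(\ell)/\kappa\le d\,\omega(\kappa)/\kappa$.

The right side has three parts. The term containing $\delta_1'$ and $B_3$ is
$$
\int_\xi^{\xi+\ell}\delta_1'(x)\,k_*'''\{(x-\xi)/\ell\}\,dx=\mathsf K_\ell\delta_1(\xi)-\delta_1(\xi).
$$
In the other terms containing $\delta_1'$, its multiplier has variation $\lesssim\rho$ in $x$ and vanishes at $\xi$ and $\xi+\ell$. Integration by parts in $x$ bounds them by a multiple of $\rho\|\delta_1\|$.

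Finally, the multiplier of $\delta_2'$ has $y$-derivative $\lesssim\|F_2\|_{C^1}/\kappa$ and is supported in a strip of width $\ell$. Integration by parts in $y$ bounds this term by a multiple of $\rho\|F_2\|_{C^1}\|\delta_2\|$.

*Part (iii).* The factor $(\partial_ex/\kappa)^2\partial_cx$ is replaced by $(\partial_ey)^2\partial_cy=g'/J^3$. This function and its reciprocal are bounded in $C^5$, and the rest of the argument is unchanged. ∎

*Proof of Proposition 3.2.* We write $O_\rho$ for bounds whose constants may also depend on $\rho$.

*Part (i).* Recall that $\delta_g(x_0)=0$. If $w\ge\rho\kappa$, Lemma C.3 with $\ell=w$ gives
$$
\|\delta_g\|\le O_\rho(d\,\omega(w)/w)+O(w^m).
$$
If $w<\rho\kappa$, combine Lemma C.3 at $\ell=\rho\kappa$ with Lemma C.4(i). This gives the same bound with the additional term $O(\rho\|\delta_g\|)$. A sufficiently small fixed $\rho$ lets us absorb that term into the left side.

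*Part (ii).* Write $D=(\tilde J-J)/\bar J$, where
$$
1/\bar J=\int_0^1\{J+t(\tilde J-J)\}^{-1}dt.
$$
Both $\bar J$ and $1/\bar J$ are bounded in $C^5$. In $\Theta_S$ we have $J=1-g's'$, so
$$
D=-(s'\delta_g'+\tilde g'\delta_s')/\bar J.\tag{C.4}
$$

We first treat $\delta_s$. Here $\partial_e\tilde c=-\delta_s'/J$. The proof of Lemma C.3, with this $U$ and with $x$ and $y$ exchanged, gives $\|\mathsf K_\rho\delta_s-\mathsf K_\rho\delta_s(y_0)\|=O_\rho(d)$. Lemma C.4(iii) applies to (C.4) with $F_1=-\tilde g'/\bar J$ and $F_2=-s'/\bar J$, where $\|F_2\|_{C^1}\lesssim\kappa$. It gives
$$
\|\delta_s-\mathsf K_\rho\delta_s\|\lesssim d+\rho(\|\delta_s\|+\kappa\|\delta_g\|).
$$
Since $\delta_s(y_0)=0$, a small fixed $\rho$ yields
$$
\|\delta_s\|\lesssim d+\kappa\|\delta_g\|.\tag{C.5}
$$
This settles the case $\kappa=0$.

For $\kappa>0$, apply Lemma C.4(ii) to (C.4) with $F_1=-s'/(\kappa\bar J)$ and $F_2=-\tilde g'/\bar J$. Together with Lemma C.3 at $\ell=\rho\kappa$, it gives
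$$
\|\delta_g\|\le O_\rho(d\,\omega(\kappa)/\kappa)+O\{\rho(\|\delta_g\|+\|\delta_s\|)\}.
$$
Insert (C.5) and choose this $\rho$ small. We obtain $\|\delta_g\|\lesssim d\,\omega(\kappa)/\kappa$. Since $\omega\le1$, (C.5) then gives $\|\delta_s\|\lesssim d$.

*Part (iii).* Take $\kappa=1$ and put $\mu=-\lambda/g'$. Then $c=x-y\mu(x)$ and $J=1+\lambda-y\mu'$. By (2.1),
$$
J\,\partial_e\tilde c=-\delta_\mu-y(\mu\delta_\mu'-\mu'\delta_\mu).
$$
Choose $\chi$ so that also $\int y\chi(y)\,dy=0$. Apply Lemmas C.1 and C.2 with $\beta=J\chi$, first to $\partial_e\tilde c$ and then to $\partial_c\tilde e$. For every $C^4$ test function $k$ we obtain
$$
\Big|\int k\,\delta_\mu\Big|+\Big|\int k\,\delta_g'\Big|\lesssim d\,\|k\|_{C^4}.\tag{C.6}
$$
In particular $\|\mathsf K_\rho\delta_\mu\|=O_\rho(d)$. Next, $\lambda=-\mu g'$ implies
$$
\delta_\lambda=-\tilde g'\delta_\mu-\mu\delta_g'.\tag{C.7}
$$
Integrate (C.7) against a fixed smooth test function of integral one. Then (C.6) gives $|\delta_\lambda|\lesssim d$.

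Finally, $D=(\delta_\lambda-y\delta_\mu')/\bar J$, and $y$ is bounded away from zero. Lemma C.4(ii) applies with $\delta_1=\delta_\mu$, $F_1=-y/\bar J$, $\delta_2(y)=y\delta_\lambda$ and $F_2=1/\bar J$. It gives
$$
\|\delta_\mu-\mathsf K_\rho\delta_\mu\|\lesssim d+\rho\|\delta_\mu\|.
$$
A small fixed $\rho$ yields $\|\delta_\mu\|\lesssim d$. Since $|\mu|\ge M^{-2}$, (C.7) gives $\|\delta_g'\|\lesssim d$. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.5

**Lemma D.1.** *There is a constant $B$, depending only on $m$, $M$ and $Q$, such that for all $\theta\in\Theta_U$, $n\ge3$ and $t\ge0$,*
$$
\Pr\{\sqrt n\|P_n-P_\theta\|_\omega>B(1+t)\}\le B\exp(-t).
$$

*Proof.* We use the inequality of Kiefer and Wolfowitz (1958). For $N$ independent draws from any distribution function $F$ on $\mathbb R^3$, it states that
$$
\Pr(\sqrt N\sup|F_N-F|>a)\le B_*\exp(-a^2/B_*),
$$
with $B_*$ an absolute constant. By inclusion and exclusion, a bound of the same form holds for the supremum over rectangles.

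Let $\ell=2^{-j}\ge n^{-1/2}$ with $j\ge0$. There are at most $2^j$ strips $I\times\mathcal Y_0\times\mathcal Z_0$ of width at most $2\ell$ such that every rectangle of width at most $\ell$ lies in one of them. Each strip has probability $\lesssim\ell$.

Apply Bernstein's inequality to the number of observations in a strip, and the Kiefer–Wolfowitz inequality conditionally on that number. For $a\ge1$, outside an event of probability $\lesssim\exp(-a^2)$, all rectangles $R$ in the strip satisfy
$$
n|P_n(R)-P_\theta(R)|\lesssim a\sqrt{n\ell}+a^2.
$$
Take $a^2=t+2(j+1)$. The exceptional probabilities, summed over strips and over $j$, are $\lesssim\exp(-t)$. Since $n\ell\ge\sqrt n$ and $j\lesssim\log n$, the right side is $\lesssim(1+t)\sqrt n\,\omega(\ell)$.

For a given $R$, use the smallest dyadic $\ell\ge\max\{\ell_R,n^{-1/2}\}$. It satisfies $\omega(\ell)\lesssim\omega(\ell_R)$, which completes the proof. ∎

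*Proof of Theorem 3.3.* The definition of the estimator gives
$$
\|P_{\hat\theta_j}-P_\theta\|_\omega\le2\|P_n-P_\theta\|_\omega+n^{-1/2}.
$$
By Lemma D.1 the right side has mean $\lesssim n^{-1/2}$. We apply Proposition 3.2 with $\tilde\theta=\hat\theta_j$.

Put $w_n=(\log n/n)^{1/(2m+1)}$. Part (i) with $w=w_n/2$ gives the rate $a_n$, in $\Theta_U(\kappa)$ and also in $\Theta_S(\kappa)$. If $\kappa<w_n$, then $a_n(\kappa)$ has the same order as $a_n$. If $\kappa\ge w_n$, part (ii) gives the additional bound $\{(1-\log\kappa)/(n\kappa)\}^{1/2}$. The remaining claims follow directly from parts (ii) and (iii). ∎

*Proof of Theorem 3.5.* Consider the event $\sqrt n\|P_n-P_\theta\|_\omega\le t_\alpha$. On it, $\theta$ belongs to the set that defines the band, which gives coverage. Every $\tilde\theta$ in that set has $\|P_{\tilde\theta}-P_\theta\|_\omega\le2t_\alpha/\sqrt n$. Proposition 3.2, used as above, bounds the width. ∎

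## Appendix E. Proof of Theorem 3.4

Let $Z$ be uniform on $\mathcal Z_0$ and let $h(z,\eta)=z+\exp(z)\eta$. Apply Proposition 2.4 to the standard normal density, and fix a resulting $\psi_p$ for which the rank condition holds everywhere. By continuity, the bounds in Assumption 3.1(ii) and (iii) hold on any fixed compact set of $(e,c)$ once $M$ is large. The density $\psi_p$ is bounded by a multiple of the normal density, and $\Lambda$ has a bounded Hessian in $(e,c)$.

*The classes $\Theta_U(\kappa)$ and $\Theta_S(\kappa)$.* Start from
$$
g_0(x)=x_0-x,\qquad r_0(x,y)=\big(y-g_0(x),\ x-\kappa(y-y_0)\big).
$$
Let $w=w_n$ for $\Theta_U(\kappa)$ and $w=\max\{\kappa,w_n\}$ for $\Theta_S(\kappa)$. Put $N=\lceil2/w\rceil$.

Let $\delta_1,\dots,\delta_N$ be rescaled translates of a fixed smooth bump. Give them disjoint supports, contained in intervals of length $1/(2N)$ that lie in $\mathcal X_0$ on one side of $x_0$, and height
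$$
a=a_*\{(1-\log w)/(nw)\}^{1/2},
$$
where $a_*$ is a small constant. Since $w\ge w_n$, we have $\|\delta_i\|_{C^m}\lesssim a_*$. Define
$$
r_i(x,y)=
\begin{cases}
r_0\big(x,\ y-\delta_i(x)\big)&\text{for }\Theta_U(\kappa),\\[2pt]
\big(y-g_0(x)-\delta_i(x),\ x-\kappa(y-y_0)\big)&\text{for }\Theta_S(\kappa).
\end{cases}
$$
In both cases the demand curve is $g_0+\delta_i$ and $c_y=-\kappa$. The Jacobian is $1+\kappa$ in the first case and $1+\kappa-\kappa\delta_i'$ in the second. For small $a_*$ each $r_i$ is a diffeomorphism of $\mathbb R^2$. All these structures belong to the required class when $M$ exceeds a constant that does not depend on $n$ or $\kappa$.

The log likelihood ratio $\log(f_i/f_0)$ vanishes when $x$ is outside the support of $\delta_i$. Inside it, its absolute value is $\lesssim(1+|y|)|\delta_i|$ in the first case and $\lesssim(1+|y|)|\delta_i|+\kappa|\delta_i'|$ in the second. Also $f_0\lesssim\exp(-y^2/4)$ for $x\in\mathcal X_0$. The Kullback–Leibler divergence is at most the chi-square divergence, so
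$$
\mathrm{KL}(P_i,P_0)\lesssim\int\delta_i^2\quad\text{in the first case},\qquad
\mathrm{KL}(P_i,P_0)\lesssim\int\{\delta_i^2+\kappa^2(\delta_i')^2\}\quad\text{in the second}.
$$
Both bounds are $\lesssim a^2w$, the second because $\kappa\le w$. Hence $n\,\mathrm{KL}(P_i,P_0)\le(\log N)/10$ when $a_*$ is small.

Theorem 2.5 of Tsybakov (2009) applies to $N+1\ge3$ hypotheses whose targets are pairwise at least $a$ apart and whose divergences from the null satisfy this bound. It states that every estimator errs by at least $a/2$, with probability bounded away from zero, under one of them. Here $a$ has the order $a_n$ in the first case and $a_n(\kappa)$ in the second.

*The class $\Theta_F$.* Take $\lambda=1$ and $g_t(x)=(1+t)(x_0-x)$ for $|t|\le1/2$. Then
$$
r_t(x,y)=\big(y-g_t(x),\ x-y/(1+t)\big)
$$
is affine with $J=2$, and these structures lie in $\Theta_F$ for large $M$.

The divergence $\mathrm{KL}(P_0,P_t)=\mathbb E_0\{\Lambda(r_0,Z)-\Lambda(r_t,Z)\}$ has a bounded second derivative in $t$ and attains its minimum, zero, at $t=0$. It is therefore $\lesssim t^2$. For $t=a_*n^{-1/2}$ with $a_*$ small, Pinsker's inequality puts the two $n$-sample distributions within total variation distance $1/2$. Their demand slopes differ by $t$, so every estimator has risk $\gtrsim n^{-1/2}$ under one of them. ∎
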